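# Compressing Distributed Measurements to the State Dimension: A Sharp Dimension-Free Bound on the Normalized Error

Claude

*Autonomous unpublished manuscript*

**Abstract**—A state of dimension $n$ is measured linearly by $L$ blocks of sensors, with noise uncorrelated across blocks. Each block sends linear combinations of its own measurements to a fusion center. Reproducing the linear minimum mean square error (LMMSE) estimate can take $Ln$ numbers. It is shown that, if the designer may divide the budget among the blocks, $n$ numbers always give a normalized mean square error of at most $L$. The normalization is by the LMMSE error covariance, and the constant $L$ is best possible for every $n$ and $L$. The same design multiplies the error variance in every direction, and hence the ordinary mean square error, by at most $1+(L-1)^2$. Neither factor depends on the state dimension, the number of measurements, the conditioning or the signal-to-noise ratio. An exchange algorithm approaches both factors to any accuracy. When each block's budget is prescribed, the best worst-direction loss lies between a cut-set bound $\Gamma$ and $c_L\Gamma^L$, where $c_L$ depends only on $L$. An exponent linear in $L$ is shown to be necessary.

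**Index Terms**—Cut-set bound, dimension reduction, distributed state estimation, LMMSE, maximum volume.

## I. INTRODUCTION

Sensors in a power grid or a wireless network often collect more data than their links can carry. A common remedy is to group them into blocks and let each block transmit a short linear summary. The designer then needs to know how short the summaries can be, and how much accuracy is given up.

The lossless case is understood. With uncorrelated noise, a block must send as many numbers as the rank of its measurement matrix [1]–[3], which can total $Ln$. Below that level the design problem is NP-hard in general [4], and the usual methods are iterative, with no guarantee of global optimality [5]–[7]. Optimal or nearly optimal designs are known for homogeneous sensors and certain scaled versions of them [8]. The authors of [1] obtained a constant-factor guarantee under a restricted isometry condition.

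They also observed something that their analysis does not cover. In their power grid and tracking experiments, the error stayed close to the LMMSE until the *total* number of transmitted values fell below $n$, and then it jumped. Counting unknowns explains the jump. It does not explain why the error is small at $n$, where the fusion center solves a square system that could be badly conditioned.

The closest general guarantees come from sensor selection. Among $m$ scalar measurements of rank $n$, one can keep $k\ge n$ and multiply the mean square error (MSE), normalized or not, by at most $(m-n+1)/(k-n+1)$ [9], [10]. Recent work describes this as the tightest known bound [11]. At $k=n$ it can be $(L-1)n+1$, even after lossless compression of every block. The corresponding worst-direction bound is $1+n(m-n)$ [11], [12]. Selection of whole blocks is studied in [13], and selection under per-block quotas is hard to approximate [14].

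In this paper the dependence on dimension is removed.

1. With a total budget of $n$, the worst-case normalized MSE is exactly $L$. The loss in every direction is at most $1+(L-1)^2$ (Theorem 2 and Corollary 1).
2. With a smaller total budget, the worst-direction loss is within the factor $1+(L-1)^2$ of that of a centralized compressor. With a total budget of $qn$, $q=1,\dots,L$, the worst-case normalized MSE is $L/q$ up to an additive term below one.
3. With prescribed budgets, a cut-set bound controls the worst-direction loss from both sides, uniformly in the dimension (Theorems 3 and 4).

Two blocks can be handled by simultaneous diagonalization, but three or more cannot. We use the maximum-volume principle, which underlies Auerbach's lemma [15] and skeleton approximation [12]. The added ingredient is that a block may exchange an arbitrary direction rather than a listed row. Maximality then bounds the spectral norm of an entire block of coefficients, so the error counts blocks instead of measurements. For prescribed budgets we adapt the cycle exchanges of Brown *et al.* [16].

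Section II gives the model and Section III the lower bounds. Section IV constructs the preprocessors. Sections V and VI treat total and prescribed budgets. Section VII returns to the applications of [1], and Section VIII states what remains open.

## II. PROBLEM FORMULATION

Block $i$ observes

$$z_i=H_ix+v_i,\qquad i=1,\dots,L. \tag{1}$$

The real vectors $x\in\mathbb R^n,v_1,\dots,v_L$ have zero mean and positive definite covariances, and are mutually uncorrelated. Each block can whiten its own noise, so we take $\operatorname{cov}(v_i)=I$. Let $H$ be the $m\times n$ matrix that stacks the $H_i$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm.

Block $i$ sends a linear function of $z_i$. Only its row space matters, so we write it as $y_i=U_i^Tz_i$, where $U_i$ has $k_i\ge0$ orthonormal columns. We call $U=\operatorname{diag}(U_1,\dots,U_L)$ a *design*. A *total budget* $k$ requires $\sum_ik_i\le k$. *Prescribed budgets* $r_1,\dots,r_L$ require $k_i\le r_i$.

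The best linear estimators from the compressed and the raw data have error covariances

$$P=(\Sigma_x^{-1}+H^TUU^TH)^{-1},\qquad P_*=(\Sigma_x^{-1}+H^TH)^{-1}, \tag{2}$$

where $\Sigma_x=\operatorname{cov}(x)$.

*Definition 1:* The *normalized MSE* and the *worst-direction loss* of a design are

$$\rho=\frac1n\operatorname{tr}(P_*^{-1}P),\qquad \kappa=\lambda_{\max}(P_*^{-1}P). \tag{3}$$

Thus $1\le\rho\le\kappa$, and both equal one for lossless compression. Since $P_*\preceq P\preceq\kappa P_*$, the ordinary MSE satisfies

$$\frac{\operatorname{tr}P}{\operatorname{tr}P_*}\le\min\Big\{\kappa,\ 1+(\rho-1)\frac{n\|P_*\|}{\operatorname{tr}P_*}\Big\}. \tag{4}$$

The left side equals $\rho$ when $P_*$ is a multiple of the identity.

Neither $\rho$ nor $\kappa$ depends on the coordinates of the state. In Sections III–VI we therefore take $\Sigma_x=I$. With $J=I+H^TH$,

$$\kappa=\max_{x\ne0}\frac{x^TJx}{\|x\|^2+\|U^THx\|^2}. \tag{5}$$

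Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $H$ in these coordinates, continued by zeros. Then $\sigma_j^2$ is the signal-to-noise ratio of the $j$-th mode.

## III. DIMENSION REQUIREMENTS FOR BOUNDED LOSS

For a set $S$ of blocks, write $r(S)=\sum_{i\in S}r_i$ and $J_S=I+\sum_{i\in S}H_i^TH_i$. Let $\lambda_j$ denote the $j$-th largest eigenvalue, with $\lambda_j=1$ for $j>n$.

*Definition 2:* The *cut-set bound* of the budgets $r_1,\dots,r_L$ is

$$\Gamma=\max_{S\subseteq\{1,\dots,L\}}\lambda_{r(S^c)+1}\big(J_S^{-1}J\big). \tag{6}$$

*Theorem 1:*

(a) Every design within the prescribed budgets has $\kappa\ge\Gamma$.

(b) Every design with total budget $k$ has $\kappa\ge1+\sigma_{k+1}^2$.

(c) If $H_i=\sqrt\alpha\,I_n$ for all $i$, every design with total budget $k$ has

$$\rho\ge\frac{n(1+\alpha L)}{n+\alpha k}.$$

*Proof:* Fix $S$ with $r(S^c)<n$, and let $\lambda$ be the eigenvalue in (6). There is a subspace of dimension $r(S^c)+1$ on which $x^TJx\ge\lambda\,x^TJ_Sx$. It contains some $x\neq0$ with $U_i^TH_ix=0$ for all $i\notin S$. For this $x$ the denominator in (5) is at most $x^TJ_Sx$, which proves (a). Taking $r_i=k_i$ and $S=\emptyset$ gives (b).

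In (c), $\operatorname{tr}P^{-1}\le n+\alpha k$, so $\operatorname{tr}P\ge n^2/(n+\alpha k)$. The claim follows from $P_*^{-1}=(1+\alpha L)I$. ∎

A compressor with access to all measurements attains (b) by sending the $k$ strongest modes. The next two sections show how closely separate blocks can match it.

## IV. PREPROCESSOR DESIGN BY EXCHANGE OF DIRECTIONS

Let $Q$ be a matrix of full column rank $d$, with row blocks $Q_i$. Call a design *basic for $Q$* if $\sum_ik_i=d$ and $V=U^TQ$ is invertible. Partition $V^{-1}=[W_1,\dots,W_L]$, where $W_l$ has $k_l$ columns. Then

$$U_l^TQ_lW_l=I,\qquad U_i^TQ_iW_l=0\quad(i\ne l). \tag{7}$$

Define $\beta_{il}=\|Q_iW_l\|$, with $\beta_{il}=0$ if $k_l=0$.

Suppose $\beta_{il}>0$, where $i=l$ is allowed. The *exchange from $l$ to $i$* has three steps.

1. Choose a unit vector $c$ such that $w=W_lc$ satisfies $\|Q_iw\|=\beta_{il}$.
2. Change the orthonormal basis $U_l$ so that $U_lc$ is one of its columns, and delete that column.
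3. Append $u=Q_iw/\beta_{il}$ to $U_i$.

*Lemma 1:* The exchange gives a basic design and multiplies $|\det V|$ by $\beta_{il}$.

*Proof:* The change of basis preserves $|\det V|$. After it, $w$ is the column of $V^{-1}$ that corresponds to the deleted row. Every retained row therefore annihilates $w$. In particular, $u$ is orthogonal to the retained columns of $U_i$, so the result is a design. Replacing the deleted row by $u^TQ_i$ multiplies the determinant, up to sign, by $u^TQ_iw=\beta_{il}$. ∎

Now assume $Q^TQ=I$, and fix a tolerance $0<\varepsilon\le1$.

*Algorithm 1:*

1. Start with the empty design and repeat the following $d$ times. Pick a unit vector $w$ with $U^TQw=0$. Find the block $i$ that maximizes $\|Q_iw\|$, and append $Q_iw/\|Q_iw\|$ to $U_i$.
2. While some $\beta_{il}^2>1+\varepsilon^2$, perform the exchange from $l$ to $i$.

The discarded measurements are expressed in terms of the retained ones by the matrix

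$$B=(I-UU^T)QV^{-1}. \tag{8}$$

*Lemma 2:* If $Q^TQ=I$, there is a basic design with

$$\|B\|_F^2\le(L-1)d,\qquad \|B\|\le L-1. \tag{9}$$

Algorithm 1 stops after at most $2\varepsilon^{-2}d\ln L$ exchanges. Its output satisfies (9) with $L$ replaced by $(1+\varepsilon)L$.

*Proof:* In Step 1 the new column is orthogonal to $U_i$, because $U_i^TQ_iw=0$. Since $\sum_i\|Q_iw\|^2=1$, the new row has inner product at least $L^{-1/2}$ with $w$. Its distance from the span of the earlier rows is therefore at least $L^{-1/2}$. Step 1 thus ends with $(\det V)^2\ge L^{-d}$.

Every design has $V^TV\preceq I$. Each exchange in Step 2 multiplies $(\det V)^2$ by more than $1+\varepsilon^2$, and $\ln(1+\varepsilon^2)\ge\varepsilon^2/2$. This bounds the number of exchanges.

By (7), the blocks of $B$ satisfy

$$B_{il}=Q_iW_l\quad(i\ne l),\qquad B_{ll}^TB_{ll}=W_l^TQ_l^TQ_lW_l-I.$$

At termination, therefore, $\|B_{il}\|^2\le1+\varepsilon^2$ and $\|B_{ll}\|\le\varepsilon$. Each column of $B$ has squared norm at most

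$$(L-1)(1+\varepsilon^2)+\varepsilon^2\le(1+\varepsilon)L-1.$$

Also, $\|B\|$ is at most the spectral norm of the $L\times L$ matrix with entries $\|B_{il}\|$. All row and column sums of that matrix are at most $(1+\varepsilon)L-1$, and hence so is its spectral norm.

Finally, the designs with $\sum_ik_i=d$ form a finite union of compact sets, so one of them maximizes $|\det V|$. By Lemma 1 it has $\beta_{il}\le1$ for all $i,l$. The estimates above then hold with $\varepsilon=0$. ∎

Each exchange takes $O(md^2)$ operations, counting singular value decompositions at their usual cost. Block $i$ can compute its own $\beta_{il}$ from $Q_i$ and a broadcast of $V^{-1}$.

## V. PERFORMANCE ANALYSIS UNDER A TOTAL BUDGET

*Theorem 2:* For every system (1), let $d=\operatorname{rank}H$ and $\gamma=1+(L-1)^2$.

(a) There is a design with total budget $d\le n$, not depending on $\Sigma_x$, for which

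$$\rho\le1+(L-1)\frac dn\le L\qquad\text{and}\qquad\kappa\le\gamma. \tag{10}$$

(b) For $1\le k\le d$, there is a design with total budget $k$ and $\kappa\le\gamma\,(1+\sigma_{k+1}^2)$.

(c) For every integer $q\ge1$, there is a design with total budget $qn$ and $\rho\le1+(L-1)/q$.

Algorithm 1 yields such designs with $L$ replaced by $(1+\varepsilon)L$ in the bounds.

*Proof:* (a) Write $H=QD$, where the columns of $Q$ are an orthonormal basis of the column space of $H$. This space does not depend on $\Sigma_x$. Take the design of Lemma 2, and let $F=U^TH=VD$. By (8), $(I-UU^T)H=BF$. Hence

$$H^TH=F^T(I+B^TB)F\preceq\gamma F^TF. \tag{11}$$

By (5), $\kappa\le\gamma$. Moreover, $P=(I+F^TF)^{-1}$ satisfies $FPF^T\preceq I$, so

$$n\rho=\operatorname{tr}(JP)=n+\operatorname{tr}(BFPF^TB^T)\le n+\|B\|_F^2. \tag{12}$$

Now (9) gives (10).

(b) As in classical subset selection [17], we work with the leading singular vectors. Let $Q$ hold the first $k$ left singular vectors of $H$. Then $H=QD+E$, with $Q^TE=0$ and $\|E\|=\sigma:=\sigma_{k+1}$. Take the design of Lemma 2 for $Q$.

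Since $V^{-T}V^{-1}=I+B^TB$, we have $\|V^{-1}\|^2\le\gamma$. It follows that

$$V^{-1}U^T(I-QQ^T)UV^{-T}=V^{-1}V^{-T}-I\preceq(\gamma-1)I.$$

For any $x$, put $y=U^THx$. Then $Dx=V^{-1}y-V^{-1}U^T(I-QQ^T)Ex$. By the triangle and Cauchy–Schwarz inequalities,

$$\|Dx\|^2\le\big(\sqrt\gamma\,\|y\|+\sigma\sqrt{\gamma-1}\,\|x\|\big)^2\le(1+\sigma^2)\big(\gamma\|y\|^2+(\gamma-1)\|x\|^2\big).$$

Therefore

$$x^TJx=\|x\|^2+\|Ex\|^2+\|Dx\|^2\le\gamma(1+\sigma^2)\big(\|x\|^2+\|y\|^2\big),$$

and (5) proves the claim.

(c) Use $q$ rounds, starting from $R_0=H$. In round $a$, apply the construction in (a) to $R_{a-1}$. Call the resulting matrices $U^{(a)},F_a,B_a$. Complete each diagonal block of $U^{(a)}$ to an orthonormal basis, and let $U_\perp^{(a)}$ be the block diagonal matrix of added columns. The measurements not yet sent have white noise and measurement matrix

$$R_a=U_\perp^{(a)T}R_{a-1}=U_\perp^{(a)T}B_aF_a .$$

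If some $R_a$ vanishes, the design is lossless and we stop.

Otherwise let $F$ stack $F_1,\dots,F_q$. The rounds use mutually orthogonal directions within each block. Together they form a design with total budget $qn$, and $H^TH=F^TF+R_q^TR_q$. Since $R_q$ is a contraction times $R_a$, we have $R_q=\tilde B_aF_a$ with $\|\tilde B_a\|_F^2\le(L-1)n$ for each $a$. Averaging these $q$ identities gives

$$R_q=\bar BF,\qquad \bar B=\tfrac1q[\tilde B_1,\dots,\tilde B_q],\qquad\|\bar B\|_F^2\le\frac{(L-1)n}{q}.$$

Now apply (12) with $\bar B$ in place of $B$.

The three proofs use Lemma 2 only through (9), which gives the statement about Algorithm 1. ∎

*Corollary 1:* Fix $n$ and $L$. Let $\rho^*(k)$ be the supremum, over all systems (1), of the least normalized MSE attainable with total budget $k$. Then

$$\rho^*(n)=L,\qquad \frac Lq\le\rho^*(qn)\le\frac Lq+1-\frac1q\quad(q=1,\dots,L). \tag{13}$$

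*Proof:* Combine Theorem 2(c) with Theorem 1(c), letting $\alpha\to\infty$. ∎

The factor $L$ is what one pays for keeping only one of $L$ identical sensors at high signal-to-noise ratio. By (13), no system is worse at total budget $n$, however its blocks overlap and however ill conditioned they are.

The assumption on the noise cannot be dropped. Let $z_1=x+v$ and $z_2=v+v'$ be scalar, with $v'$ of vanishing variance. The LMMSE tends to zero, while the error from either single measurement does not.

## VI. PERFORMANCE ANALYSIS UNDER PRESCRIBED BUDGETS

When the $r_i$ are fixed, a single exchange may exceed a budget. We then make several exchanges at once.

Represent the prior by an extra block $0$, with $H_0=I_n$ and no budget constraint, and put $N=L+1$. We use the notation of Section IV with $Q_i=H_i$ for $0\le i\le L$. We consider basic designs with $k_i\le r_i$ for $i\ge1$. The preprocessors $U_1,\dots,U_L$ of such a design satisfy

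$$V^TV\preceq P^{-1}\preceq J. \tag{14}$$

Block $i\ge1$ is *full* if $k_i=r_i$. Block $0$ is never full.

*Definition 3:* A *chain* of length $p\ge1$ is a sequence of blocks $l_0,\dots,l_p$ in which $l_p=l_0$ or $l_p$ is not full. Its *gain* is $\prod_{a=1}^p\beta_{l_al_{a-1}}$. It is *improving* if its gain exceeds $f(p)=(6p^2)^p$.

The length-dependent threshold and the use of a shortest chain come from [16]. Here the vertices are blocks rather than vectors, so the lengths are bounded independently of $n$.

*Lemma 3:* A shortest improving chain has length at most $N$. Performing its exchanges simultaneously gives a basic design within the budgets and at least doubles $|\det V|$.

*Proof:* A repetition other than $l_0=l_p$ would split the chain into two shorter chains. One of them would be improving, because $f(j)f(p-j)\le f(p)$. Hence there is no such repetition, and $p\le N$.

Each block thus loses at most one column and gains at most one. Only $l_p$ can have a net gain, and in that case it is not full. Orthonormality is preserved as in Lemma 1.

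Let $w_a,u_a$ be the vectors of the exchange from $l_{a-1}$ to $l_a$, and let $g_a=\beta_{l_al_{a-1}}$. The exchanges multiply $|\det V|$ by $|\det M|$, where $M$ is the $p\times p$ matrix with

$$M_{ab}=u_a^TH_{l_a}w_b,\qquad M_{aa}=g_a,\qquad |M_{ab}|\le\beta_{l_al_{b-1}}.$$

Write $g_1\cdots g_p=\mu^p$, so that $\mu>6p^2$.

For $b>a$, the closed chain $l_a,\dots,l_{b-1},l_a$ has length $b-a$. For $b<a$, the chain $l_0,\dots,l_{b-1},l_a,\dots,l_p$ has length $p-a+b$. Neither is improving, so

$$|M_{ab}|\le\frac{f(b-a)}{g_{a+1}\cdots g_{b-1}}\quad(b>a),\qquad |M_{ab}|\le\frac{f(p-a+b)\,g_b\cdots g_a}{\mu^p}\quad(b<a).$$

Set $\pi_a=g_1\cdots g_a/\mu^a$, so that $\pi_0=\pi_p=1$. Define $\tilde M_{ab}=M_{ab}\pi_{b-1}/(\mu\pi_a)$. Then $\det M=\mu^p\det\tilde M$ and $\tilde M_{aa}=1$. For $b\ne a$ and $j=(b-a)\bmod p$, both bounds become

$$|\tilde M_{ab}|\le f(j)/\mu^j\le(j/p)^{2j}\le4^{-\min(j,\,p-j)}.$$

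The last inequality is immediate for $j\le p/2$. For $j>p/2$ it follows from $1+\xi\ge2^\xi$ on $[0,1]$, with $\xi=(p-j)/j$.

In each row, $j$ takes each of the values $1,\dots,p-1$ once. The off-diagonal entries therefore have absolute sum at most $2/3$. By Gershgorin's theorem, every eigenvalue of $\tilde M$ has modulus at least $1/3$. Thus $|\det M|\ge(\mu/3)^p\ge2$. ∎

*Algorithm 2:* Start with $U_0=I$ and all other $U_i$ empty. While an improving chain exists, perform the exchanges of a shortest one.

A shortest improving chain is found by dynamic programming over the lengths $1,\dots,N$. Initially $|\det V|=1$. By (14) and Lemma 3 there are at most $\frac12\log_2\det J$ iterations, each of polynomial cost.

*Theorem 3:* For every system (1) and all prescribed budgets, the output of Algorithm 2 satisfies

$$\Gamma\le\kappa\le c_L\Gamma^L,\qquad c_L=\big(18(L+1)^3\big)^{2(L+1)}. \tag{15}$$

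Moreover, if $P'$ is the error covariance of any design within the budgets, then

$$(\det P)^{1/n}\le36(L+1)^5(\det P')^{1/n}. \tag{16}$$

*Proof:* The lower bound in (15) is Theorem 1(a). The rest of the proof has three steps.

*(Weights of the blocks.)* Put $\Lambda=6N^2$. Give each sequence $l_0,\dots,l_p$ the value $\prod_a(\beta_{l_al_{a-1}}/\Lambda)$, with value one if $p=0$. Let $\tau_i\ge1$ be the supremum of the values of sequences ending at $i$.

At termination, every chain of length at most $N$ has value at most one. Deleting a simple cycle from a sequence therefore does not decrease its value. Hence $\tau_i$ is attained by a sequence without repetitions, and

$$\beta_{il}\le\Lambda\tau_i/\tau_l\ \text{ for all }i,l,\qquad\tau_i=1\ \text{ if $i$ is not full}. \tag{17}$$

Every initial segment of a maximizing sequence is itself maximizing. Such a sequence thus starts at a block of weight one, and the inequality in (17) is an equality at each of its steps.

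*(Proof of (15).)* Let $s<t$ be consecutive distinct values among the $\tau_i$. Put $S=\{i:\tau_i\le s\}$, and let $T$ be its complement. Then $0\in S$, and every block in $T$ is full.

A maximizing sequence that ends in $T$ starts in $S$. Hence there are $l\in S$ and $i\in T$ with $\beta_{il}=\Lambda\tau_i/\tau_l$. Choose $w=W_lc$ with $\|c\|=1$ and $\|H_iw\|=\beta_{il}$. The vectors

$$x=\theta w+\sum_{j\in T}W_jc_j$$

form a subspace of dimension $r(T)+1$.

Put $X=(x^TJx)^{1/2}$. By (7), $c_j=U_j^TH_jx$, so $\sum_{j\in T}\|c_j\|\le\sqrt N X$. Applying $H_i$ to $x$ and using (17) gives

$$|\theta|\frac{\Lambda\tau_i}{\tau_l}\le X+\frac{\Lambda\tau_i}{t}\sqrt NX .$$

Since $\Lambda\tau_i\ge t$, this implies $|\theta|/\tau_l\le2\sqrt NX/t$. For every $h\in S$, (17) now gives

$$\|H_hx\|\le\Lambda s\Big(\frac{|\theta|}{\tau_l}+\frac{\sqrt NX}{t}\Big)\le3\sqrt N\Lambda\,\frac st\,X .$$

Squaring and summing over $h\in S$, we obtain on the whole subspace

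$$x^TJ_{S\setminus\{0\}}x\le9N^2\Lambda^2(s/t)^2\,x^TJx .$$

By the Courant–Fischer theorem and (6), $(t/s)^2\le9N^2\Lambda^2\Gamma$.

The smallest weight is one, and there are at most $L$ consecutive pairs $s<t$. Hence $\max_i\tau_i^2\le(9N^2\Lambda^2\Gamma)^L$. By (14) and (17),

$$\kappa\le\|V^{-T}JV^{-1}\|\le\sum_{i,l}\beta_{il}^2\le N^2\Lambda^2\max_i\tau_i^2\le(3N\Lambda)^{2N}\Gamma^L=c_L\Gamma^L.$$

*(Proof of (16).)* Let $\hat J=\sum_{i=0}^L\tau_i^{-2}H_i^TH_i$ and $\hat W=[\tau_0W_0,\dots,\tau_LW_L]$. By (17), every diagonal entry of $\hat W^T\hat J\hat W$ is at most $N\Lambda^2$. Hadamard's inequality and $\tau_0=1$ give

$$\det\hat J\,\prod_{i=1}^L\tau_i^{2k_i}\le(N\Lambda^2)^n(\det V)^2. \tag{18}$$

A competing design has $P'^{-1}=I+\sum_{i\ge1}K_i$, where $0\preceq K_i\preceq H_i^TH_i$ and $\operatorname{rank}K_i\le r_i$. In a positive definite sum of positive semidefinite matrices, multiplying a term of rank at most $r$ by $\xi\ge1$ multiplies the determinant by at most $\xi^r$. Therefore

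$$\det P'^{-1}\le\det\Big(I+\sum_{i=1}^L\tau_i^{-2}K_i\Big)\prod_{i=1}^L\tau_i^{2r_i}\le\det\hat J\,\prod_{i=1}^L\tau_i^{2r_i}.$$

By (17), $\tau_i^{r_i}=\tau_i^{k_i}$. Combining this with (18) and (14) proves (16), since $N\Lambda^2=36N^5$. ∎

The constant $c_L$ is large, and the value of (15) lies in its uniformity. For fixed $L$, a family of systems of any dimensions admits bounded worst-direction loss if and only if its cut-set bounds are bounded. This is a quantitative form of Rado's condition for independent representatives [18]. Inequality (16) compares with the global optimum and needs no restricted isometry condition, but it concerns the geometric mean of the error eigenvalues rather than their sum.

The exponent in (15) cannot be made independent of $L$.

*Theorem 4:* For $L\ge3$ and $0<\delta<1$, there are a system with $L$ blocks and prescribed budgets for which $\Gamma\le21\delta^{-2}$, while every design within the budgets has $\kappa\ge\frac12\delta^{-(L-2)}$. Hence the exponent in (15) cannot be smaller than $L/2-1$, whatever the constant $c_L$.

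*Proof:* Let $n=L$, $\alpha=\delta^{-(L-2)}$ and $H_i=\sqrt\alpha\,G_i$, where

- $G_ix=(x_{i+1},\ x_{i+2}+\delta x_i)$ and $r_i=1$ for $i\le L-2$;
- $G_{L-1}x=(x_{L-1},x_L)$ and $r_{L-1}=2$;
- $G_L=I$ and $r_L=0$.

The budgets sum to $n$, and $\sum_i\|G_ix\|^2\le7\|x\|^2$.

*(Upper bound on $\Gamma$.)* The empty set contributes $1$ to (6). If $L\in S$, then $J\preceq7J_S$. For any other $S$, define a set $A$ of $r(S)$ coordinates as follows. If $L-1\notin S$, take $A=\{i+1:i\in S\}$. Otherwise let $a$ be least with $\{a,\dots,L-1\}\subseteq S$, and take

$$A=\{a,\dots,L\}\cup\{i+1:i\in S,\ i\le a-2\}.$$

Every coordinate in $A$ appears as an entry of some $G_ix$ with $i\in S$, except possibly $x_a$. In that case $\delta x_a$ is the difference of two such entries. For $x$ supported on $A$, it follows that

$$\|x\|^2\le3\delta^{-2}\sum_{i\in S}\|G_ix\|^2,$$

and so $x^TJx\le21\delta^{-2}x^TJ_Sx$. These vectors form a subspace of dimension $n-r(S^c)$. The Courant–Fischer theorem gives $\Gamma\le21\delta^{-2}$.

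*(Lower bound on $\kappa$.)* The signal sent by block $i\le L-2$ has the form $a_ix_{i+1}+b_i(x_{i+2}+\delta x_i)$. Suppose first that all $b_i\neq0$. Setting these signals to zero defines linear maps $(x_i,x_{i+1})\mapsto(x_{i+1},x_{i+2})$, each of determinant $\delta$. The smallest squared singular value of their product is at most $\delta^{L-2}$.

Hence some unit vector $x$ makes all these signals vanish and satisfies $x_{L-1}^2+x_L^2\le\delta^{L-2}$. By compactness of the unit sphere, the same holds when some $b_i=0$. For this $x$, the numerator in (5) is at least $\alpha$ and the denominator is at most $2$. ∎

## VII. APPLICATIONS

We apply the results to the three settings of [1], with the division of the total budget left to the designer.

### A. MIMO Channel Estimation

Ten channel coefficients are estimated from two blocks of 20 training samples. If both blocks have full column rank, lossless preprocessing stores 20 numbers. By Theorem 2(a), ten numbers keep the error variance of every coefficient within a factor of two of its LMMSE value. This holds for every training sequence and every channel covariance. By Theorem 1(c), no smaller factor holds for all two-block systems.

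### B. Power Grid

The 14-bus example has $n=13$ and $L=2$. With 13 transmitted values, Theorem 2(a) gives an MSE of at most twice the LMMSE. For an observable grid this tends to zero with the noise.

With 12 values, $\Sigma_x-P$ has rank at most 12. The MSE is then at least $\lambda_{\min}(\Sigma_x)$, however small the noise. Thus the jump reported in [1] occurs in every observable system once the noise is small. In a grid of any size divided into $L$ areas, the same statements hold with $\gamma$ in place of two.

### C. Target Tracking

Let $x_{t+1}=\Phi x_t+\omega_t$, with measurements (1) at each time. Assume the usual white, mutually uncorrelated noises, with $\Sigma_\omega\succ0$. The design of Theorem 2(a) does not depend on the prior, so it can be fixed once.

Let $\Pi_t$ and $\Pi_{*t}$ be the prediction covariances of the Kalman filters for the compressed and the raw data, started from the same prior. If $\Pi_t\preceq\gamma\Pi_{*t}$, then (11) gives

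$$P_t^{-1}=\Pi_t^{-1}+F^TF\succeq\gamma^{-1}\big(\Pi_{*t}^{-1}+H^TH\big)=\gamma^{-1}P_{*t}^{-1}.$$

It follows that $\Pi_{t+1}=\Phi P_t\Phi^T+\Sigma_\omega\preceq\gamma\Pi_{*,t+1}$. By induction, $P_t\preceq\gamma P_{*t}$ for all $t$, so the loss does not accumulate. For the three clusters and six states of [1], six values per step keep the error covariance within a factor of five of that of the centralized filter.

## VIII. CONCLUSION

For linear measurements with noise uncorrelated across $L$ blocks, and a freely divided total budget equal to the state dimension, the worst-case normalized MSE is exactly $L$. The loss in every direction is also bounded by a function of $L$ alone. Under prescribed budgets, a cut-set bound decides whether the worst-direction loss stays bounded.

For the ordinary MSE with $L\ge3$, we have not found the best constant at total budget $n$. It lies between $L$ and $1+(L-1)^2$. The same gap remains for the worst-direction loss. There, a bound of $L$ for blocks of one measurement each would already be the conjecture of Goreinov, Tyrtyshnikov and Zamarashkin [12], whose two-column case was proved only recently [19].
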